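# Chaos and the advantage of control in actor-critic learning for two-state zero-sum stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a zero-sum game with one state, two actions and a unique, fully mixed equilibrium, continuous-time actor-critic learning is periodic, and each agent earns the minimax value on average. Simulations of the deterministic limit of temporal difference learning suggest that a second environmental state produces chaos.

We study two-agent, two-action zero-sum stochastic games with two decision states, in which one agent controls the transitions and both states have the cyclic incentives of Matching Pennies. For this class we prove a dichotomy: the continuous-time actor-critic dynamics are integrable if the states are uncoupled, and have positive topological entropy otherwise. If each state is coupled to the other, the chaos persists under small changes of the game, at small learning rates, and for SARSA learners with a high intensity of choice and small steps. At every learning rate, such games also have actor-critic trajectories that encode any prescribed binary sequence and on which the controller earns more than the minimax value in the long run. These results cover the two-state Matching Pennies game at every discount factor in $(0,1)$. In games arbitrarily close to it, the controller's advantage holds on an open set of initial conditions, so Poincaré recurrence fails as well.

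## I. INTRODUCTION

Viewing reinforcement learning as a dynamical system has produced a detailed theory for repeated normal form games [1–4]. Zero-sum games with a fully mixed equilibrium are its best understood part. There, exponential-weights learning in continuous time conserves a relative entropy and is Poincaré recurrent [4,5], and each agent earns the minimax value on average [6]. With two actions per agent and a unique equilibrium, all trajectories are periodic. In discrete time they drift to the boundary [7].

Much less is known when the agents also change their environment. Barfuss, Donges and Kurths [8] derived deterministic equations for temporal difference learning in stochastic games. In the two-state Matching Pennies game of Ref. [9], their actor-critic (AC) learners appeared chaotic at all learning rates and discount factors examined. They left the analysis of these dynamics open. Geng *et al.* [10] recently proved that the continuous-time AC dynamics preserve a weighted volume, and they illustrated chaos in two-state Matching Pennies numerically. Volume preservation alone does not decide whether the dynamics are chaotic, whether they are recurrent, or whether the agents earn the value.

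The existing proofs of complex learning dynamics that we know of use other sources of complexity. These are large learning rates [11], three or more actions [12,13], or games constructed to imitate a given flow [14]. Ref. [15] proves volume expansion along discrete-time trajectories in single-state zero-sum games.

Here we address all three questions for a class of games that contains the example of Ref. [8]. One agent controls the transitions [16], and the agents choose between two actions in each of two states with cyclic incentives.

1. The AC flow is integrable if the two states are uncoupled, and has positive topological entropy otherwise. Under mutual coupling the chaos is robust, and it carries over to the discrete AC and SARSA equations of Ref. [8] for small steps and weak forgetting (Theorem 1).
2. Under mutual coupling, at every learning rate, there are AC trajectories that encode any given binary sequence and on which the controller earns more than the value (Theorem 2).
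3. In games arbitrarily close to two-state Matching Pennies, the controller earns more than the value from an open set of initial conditions, none of which is recurrent (Theorem 3).

The mechanism is a separation of timescales between the states. Behavior in one state oscillates slowly, and each of its switches kicks the fast oscillation in the other. This resembles Fermi acceleration [17] and the anti-integrable limit [18]. We also borrow piecewise linear limits from Refs. [19,20], crossing arguments from Ref. [21], and the steering of a neutral direction from the theory of blenders [22].

Section II introduces the games and the learning equations. Section III analyzes their large-amplitude limit and proves Theorems 1 and 2. Section IV treats Matching Pennies and proves Theorem 3. Section V discusses the results.

## II. PRELIMINARIES

### A. Single-controller environments

Two agents play a finite zero-sum stochastic game with discount factor $\gamma\in(0,1)$. In states 1 and 2 each agent has the actions 0 and 1. There may be further states, in which nobody has a choice. Transitions depend only on the action of agent 1, the *controller*. The row vector $P_{sa}$ is the distribution of the next state after action $a$ in state $s$.

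A behavior profile consists of the probabilities $x_s$ and $y_s$ with which agents 1 and 2 play action 1 in state $s$. It determines a transition matrix $P(x)$, expected rewards $r_s(x_s,y_s)$ for agent 1, and the values $V=(I-\gamma P(x))^{-1}r$. We omit the normalizing factor $1-\gamma$ of Ref. [8].

### B. Learning dynamics

We use the logits $\theta_s=\log[x_s/(1-x_s)]$ and $\phi_s=\log[y_s/(1-y_s)]$, collected in $\zeta\in\mathbb R^4$. The advantages of action 1 over action 0 are

$$
\begin{aligned}
F_{\theta_s}&=r_s(1,y_s)-r_s(0,y_s)+\gamma(P_{s1}-P_{s0})V,\\
F_{\phi_s}&=r_s(x_s,0)-r_s(x_s,1).
\end{aligned}\tag{1}
$$

They are smooth on the closed cube of profiles. With learning rate $\alpha$, intensity of choice $\beta$ and step $h=\alpha\beta(1-\gamma)$, the deterministic limits of Ref. [8] read

$$
\text{AC:}\quad\zeta\mapsto\zeta+hF(\zeta),\qquad\quad
\text{SARSA:}\quad\zeta\mapsto\zeta+h\Big(F(\zeta)-\frac{\zeta}{\beta(1-\gamma)}\Big).\tag{2}
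$$

The *AC flow* is $\dot\zeta=F(\zeta)$. We regard an orbit of a map as a polygon, traversed in time $h$ per step.

We call the game *cyclic* if, for $s=1,2$ and all values of the remaining probabilities,

$$
F_{\theta_s}\big|_{y_s=0}<0<F_{\theta_s}\big|_{y_s=1},\qquad
F_{\phi_s}\big|_{x_s=1}<0<F_{\phi_s}\big|_{x_s=0}.\tag{3}
$$

If both stage games have this Matching Pennies pattern, Eq. (3) holds for all small $\gamma$. We assume Eq. (3) throughout.

### C. Values along trajectories

By the Poincaré–Miranda theorem, $F$ has a fully mixed zero $(x^*,y^*)$. It is an equilibrium, so its value $V^*$ is the minimax value [23]. Put $\xi_s=x_s-x_s^*$ and $\eta_s=y_s-y_s^*$. Then $F_{\phi_s}=-c_s\xi_s$ with $c_s>0$.

With $G=(I-\gamma P(x^*))^{-1}$ and unit vectors $e_s$, define the *couplings*

$$
\epsilon_{ss'}=\gamma(P_{s1}-P_{s0})\,G e_{s'},\qquad s,s'\in\{1,2\}.\tag{4}
$$

If there are exactly two states, $(1,-1)$ is a left eigenvector of $G$. In that case $\epsilon_{12}\neq0$ exactly when the action in state 1 affects the transitions, and likewise for $\epsilon_{21}$ and state 2.

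**Lemma 1.** *Let $\mathcal M=I-\epsilon\,\mathrm{diag}(\xi_1,\xi_2)$. At every profile, $\det\mathcal M>0$ and*

$$
V-V^*=\sum_{s=1,2}Ge_s\,\xi_sF_{\theta_s},\tag{5}
$$

$$
\mathcal M\begin{pmatrix}F_{\theta_1}\\F_{\theta_2}\end{pmatrix}=\begin{pmatrix}c_1\eta_1\\c_2\eta_2\end{pmatrix}.\tag{6}
$$

*Proof.* The Bellman equation can be written as

$$V=r(x^*,y)+\gamma P(x^*)V+\sum_se_s\xi_sF_{\theta_s}.$$

Agent 2 is indifferent against $x^*$, so $r(x^*,y)=r(x^*,y^*)$. Subtracting the Bellman equation for $V^*$ gives Eq. (5), a form of the performance difference lemma [24].

Subtracting the equilibrium from Eq. (1) gives $F_{\theta_s}=c_s\eta_s+\gamma(P_{s1}-P_{s0})(V-V^*)$, and Eq. (6) follows. Finally, Sylvester's determinant identity gives $\det\mathcal M=\det(I-\gamma P(x))/\det(I-\gamma P(x^*))>0$. ∎

Taking the other $\xi$ to be zero shows that $1-\epsilon_{ss}\xi_s>0$. Hence the energies

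$$
H_s=\int_{\phi_s^*}^{\phi_s}\eta_s\,d\phi_s+\int_{\theta_s^*}^{\theta_s}\xi_s(1-\epsilon_{ss}\xi_s)\,d\theta_s
$$

have compact level sets in the $(\theta_s,\phi_s)$ plane. Let $\ell_s=\int_{\theta_s^*}^{\theta_s}\xi_s\,d\theta_s\ge0$ be the relative entropy of $x_s^*$ with respect to $x_s$. Along the flow, Lemma 1 gives

$$
\dot H_1=\epsilon_{12}\xi_1\dot\ell_2,\qquad \dot H_2=\epsilon_{21}\xi_2\dot\ell_1,\tag{7}
$$

$$
\int_0^t(V-V^*)\,dt'=\sum_sGe_s\,[\ell_s(t)-\ell_s(0)].\tag{8}
$$

The entries of $G$ are nonnegative. Under the flow, the controller therefore earns at least the value on average, in line with the regret bound of Ref. [25]. It earns exactly the value if the logits stay bounded.

## III. LARGE-AMPLITUDE LIMIT

### A. The piecewise constant flow

Far from the coordinate hyperplanes of $\mathbb R^4$, behavior is almost pure. The *limit flow* has constant velocity in each orthant, equal to $F$ at the corresponding pure profile.

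By Eq. (3), $\dot\theta_s$ has the sign of $\phi_s$, and $\dot\phi_s$ has the sign of $-\theta_s$. Each pair $(\theta_s,\phi_s)$ thus rotates around its origin. The limit flow is well defined as long as neither pair is at its origin. We call a zero of a logit a *switch*. An orbit segment is *regular* if no two switches coincide.

**Lemma 2.** *Consider a compact family of limit orbit segments that keep both pairs away from their origins, and let $z$ denote their initial points.*

*(a) Take a trajectory through $Sz$ of the AC flow, or of the AC map with fixed $h$, and divide space and time by $S$. As $S\to\infty$, it converges uniformly to the limit orbit of $z$. Each logit is strictly monotone near its switches. This remains true if the game varies with $S$ and converges to the given game.*

*(b) Suppose the segments are regular, start and end at switches, and share one sequence of switches. Then the rescaled transition map and transition time of the AC flow converge in $C^1$ to those of the limit flow.*

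The proof is in the Appendix.

In the limit flow, $\xi_s$ and $\eta_s$ take their values at pure profiles, and we set $\ell_s=\xi_s\theta_s$. By Eq. (6), the continuous functions $\psi_s=\theta_s-\epsilon_{s1}\ell_1-\epsilon_{s2}\ell_2$ satisfy

$$
\dot\psi_s=c_s\eta_s,\qquad\dot\phi_s=-c_s\xi_s.\tag{9}
$$

### B. Separation of timescales

Assume $\epsilon_{21}\ne0$. We give pair 1 a much larger amplitude than pair 2, so that it rotates much more slowly. Its switches come in four types, in cyclic order: $\phi_1$ falls, $\theta_1$ falls, $\phi_1$ rises, $\theta_1$ rises. A *flight* is the interval between two consecutive switches of pair 1. A *cycle* consists of four flights.

For any trajectory, let $m_n$ count how often $y_2$ rises through $1/2$ during the $n$th flight. We will prescribe the parities of these counts.

*The slow pair.* By Eq. (9), $E=\xi_1\psi_1+\eta_1\phi_1$ is constant during a flight. It is continuous at switches of $\phi_1$.

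At a switch of $\theta_1$ we have $\psi_1=-\epsilon_{12}\ell_2$. So $E$ jumps by $+\epsilon_{12}\ell_2$ at type 2 and by $-\epsilon_{12}\ell_2$ at type 4.

During a flight, $\phi_1$ has constant speed and vanishes at one end. The duration of the flight is therefore

$$
\tau=q\,(E+\epsilon_{12}\xi_1\ell_2),\qquad q=\frac1{c_1|\xi_1\eta_1|},\tag{10}
$$

where $\ell_2$ is evaluated at the end at which $\theta_1=0$.

*The fast pair.* Solving Eq. (6) gives

$$
\det\mathcal M\cdot\dot\theta_2=N:=(1-\epsilon_{11}\xi_1)c_2\eta_2+\epsilon_{21}\xi_1c_1\eta_1 .
$$

During a flight, $\det\mathcal M$ depends only on the sign of $\theta_2$, and $N$ only on the sign of $\phi_2$. The continuous function $c_2\xi_2\det\mathcal M\,\theta_2+N\phi_2$ is then conserved, and it is positive away from the origin. Pair 2 thus moves on a closed orbit.

Let $(A,0)$, with $A>0$, be the point where this orbit meets the positive $\theta_2$ axis. The period is $pA$, where $p>0$ depends only on the type of flight. Let $u$ be the signed time since the passage through $(A,0)$. For $|u|\ll A$,

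$$
\theta_2=A+bu,\qquad\phi_2=-c_2(1-x_2^*)\,u,
$$

where $b=\dot\theta_2$ depends on the type of flight and the sign of $u$.

*The kicks.* At a switch of pair 1, $u$ is unchanged and $b$ jumps by some amount $J$. Hence $A$ becomes $A-Ju$. At a switch of $\phi_1$,

$$
J=\epsilon_{21}\xi_1c_1\,\Delta\eta_1/\det\mathcal M .
$$

At a switch of $\theta_1$, let primes denote values after the switch. Equation (6) gives $\mathcal M'(\dot\theta'-\dot\theta)=\Delta\xi_1\,\dot\theta_1\,(\epsilon_{11},\epsilon_{21})^{\mathsf T}$, and Cramer's rule gives

$$
J=\epsilon_{21}\,\Delta\xi_1\,\dot\theta_1/\det\mathcal M',\qquad\text{with }\Delta\xi_1\,\dot\theta_1>0 .
$$

In both cases $J$ is nonzero, and its sign does not depend on the sign of $u$.

*The transition map.* On each switching hyperplane of pair 1 we use the incoming values $(E,A,u)$ as coordinates. They are linear where $\theta_2>0$ and the sign of $u$ is fixed. Let $(E',A',u')$ be the coordinates at the next switch. If the flight contains $m$ rotations of pair 2, then $u+\tau=mpA'+u'$.

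For a flight that ends at $\theta_1=0$, Eq. (10) also contains $u'$. In such a flight $\xi_1\eta_1<0$, and the total coefficient of $u'$ is

$$
1+\frac{\epsilon_{12}\xi_2\dot\theta_2}{c_1\eta_1}=\frac{(1-\epsilon_{11}\xi_1)\dot\theta_1}{c_1\eta_1}>0,
$$

by Eqs. (6) and (3). We obtain

$$
\begin{aligned}
A'&=A-Ju,\\
E'&=E+\sigma\epsilon_{12}(1-x_2^*)(A+bu),\\
u'&=g\,(qE'-mpA')+\lambda_1(A,u),\\
\tau&=qE'+\lambda_2(A,u,u').
\end{aligned}\tag{11}
$$

Here $\sigma=0,1,0,-1$ for the four types of switch, $g>0$, and $\lambda_1,\lambda_2$ are linear. All coefficients depend only on the type and on the signs of $u$ and $u'$.

The logit that ends a flight is strictly monotone during it. So Eq. (11) describes the actual orbit whenever $E$ is large compared with $A$, and $u,u'$ are small compared with $A$ and have the assumed signs.

### C. Prescribing the oscillations

We choose a small $\delta>0$, put $w=\delta^3$, and then choose $\Lambda\gg w^{-2}$. The constants in $O(\cdot)$ below depend only on the game. Define the *scale* $S=E/\Lambda$, and put $\hat A=A/S$ and $\hat u=u/S$.

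Each cycle receives a sign $\omega=\pm1$. The target amplitudes at its four switches, and at the first switch of the next cycle, are

$$
\bar A=1,\quad1+\omega\delta,\quad1+\omega\delta+\delta^2,\quad1+\delta^2,\quad1.
$$

Define the target offset $\bar u$ at each switch by $\bar A'=\bar A-J\bar u$. This has a unique solution, because $J$ has the same sign on both sides of $u=0$. The offset is of exact order $\delta$ at types 1 and 3, and of exact order $\delta^2$ at types 2 and 4. The *box* at the switch is the cone

$$
S>0,\qquad|\hat A-\bar A|\le w^2,\qquad|\hat u-\bar u|\le w .
$$

For each pair of consecutive boxes, fix two consecutive integers $m$ with

$$
\big|q\Lambda/(mp)-\bar A'\big|\le w^2/2.\tag{12}
$$

They exist and are of order $\Lambda$, because $\Lambda w^2$ is large.

A *leg* is a pair of consecutive boxes together with one of these integers. There are finitely many legs. The *domain* of a leg is the convex cone of points in its first box for which Eq. (11) gives $|\hat u'-\bar u'|\le2w$.

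A trajectory *follows* a leg with error $\kappa$ if it makes the same switches as the limit orbit, transversally, and arrives within $\kappa S$ of the point (11). A continuous family of trajectories, indexed by a compact interval, *crosses* a box if its switching points lie in the box and join the two faces $\hat u=\bar u\pm w$.

**Lemma 3.** *Choose $\delta$ small, then $\Lambda$ large, then $\kappa$ small. The limit orbits from the domain of a leg are regular and share one sequence of switches.*

*Suppose a family crosses the first box of a leg, and its members in the domain follow the leg with error $\kappa$. Then a subfamily follows the leg and crosses the second box.*

*Proof.* By Eq. (11), $S'/S=1+O(1/\Lambda)$ and

$$
\hat A'=\hat A-J\hat u+O(1/\Lambda),\qquad
\hat u'=gmp\Big(\frac{q\Lambda}{mp}-\hat A'\Big)+O(1).
$$

On the domain, the second equation and Eq. (12) give $|\hat A'-\bar A'|\le\frac34w^2$. Moreover $\hat u$ and $\hat u'$ are small, have fixed signs and stay away from zero, since $w\ll\delta^2$. Pair 2 is therefore off its axes at both ends of the flight and makes $m$ rotations in between. This proves the first claim.

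On the faces $\hat u=\bar u\pm w$ we have $\hat A'=\bar A'\mp Jw+O(w^2)$. The predicted values of $\hat u'$ there have opposite signs and are of order $\Lambda w\gg1$. Hence the family has a subfamily in the domain along which the predicted $\hat u'$ runs between $\bar u'-2w$ and $\bar u'+2w$.

On this subfamily the true arrival point is continuous, and its coordinates $\hat A',\hat u'$ differ from the prediction by $O(\kappa)$. A further restriction therefore crosses the second box. ∎

Repeating Lemma 3 gives nested compact intervals of initial conditions. A point in their intersection follows the entire chosen sequence of legs. The parity of $m_n$ can be chosen freely at every flight.

The sign $\omega$ controls the scale. Adding the jumps of $E$ at types 2 and 4, and taking $\kappa\le\delta^2$, the change over one cycle is

$$
\Delta S=\frac S\Lambda\Big(\epsilon_{12}(1-x_2^*)\,\omega\delta+O(\delta^2)\Big).\tag{13}
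$$

If $\epsilon_{12}\ne0$, one sign makes the scale grow and the other makes it shrink.

### D. Deterministic chaos

**Theorem 1.** *Consider a cyclic single-controller zero-sum game as in Sec. II.*

*(i) If $\epsilon_{12}=\epsilon_{21}=0$, the AC flow is integrable: each pair $(\theta_s,\phi_s)$ is periodic or at rest.*

*(ii) Otherwise the AC flow has positive topological entropy on a compact forward invariant set of fully mixed profiles.*

*(iii) If $\epsilon_{12}\epsilon_{21}\ne0$, there are a compact set $\mathcal K\subset\mathbb R^4$ and a number $\kappa_0>0$ with the following property. Let $\|\tilde F-F\|_{C^1(\mathcal K)}<\kappa_0$ and $0<h<\kappa_0$. Then both the flow of $\tilde F$ and the map $\zeta\mapsto\zeta+h\tilde F(\zeta)$ have positive topological entropy on a compact forward invariant subset of $\mathcal K$. Every binary sequence occurs as $(m_n\bmod2)$ for a trajectory in this set.*

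Part (iii) covers the AC map for small $\alpha\beta$, and the SARSA map for large $\beta$ and small $\alpha\beta$. It also covers all nearby games, including general-sum games and games in which both agents affect the transitions.

*Proof.* In case (i), Eq. (6) splits into two planar systems. Each has the first integral $H_s$, whose level sets are closed curves around the only rest point.

We prove (iii) in four steps.

*Step 1: the error.* Fix $\delta,\Lambda,\kappa$. By Lemma 2(b), for large $S_0$ the AC flow follows every leg at all scales $S\in[S_0/2,2S_0]$ with error at most $\kappa/2$. Its deviation from Eq. (11) also has Lipschitz constant at most $\kappa/2$. Fix such an $S_0$, and let $\mathcal K$ be a compact neighborhood of all these trajectory segments.

The polygons of the map solve $\dot\zeta=\tilde F\circ(\mathrm{id}+t'\tilde F)^{-1}(\zeta)$, where $t'=t\bmod h$. Near the segments, this field and $\tilde F$ are both $C^1$-close to $F$ in $\zeta$, uniformly in $t$.

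For such a field, the derivatives of a solution with respect to its initial point, initial time and final time are close to those for $F$. All switches are transversal. So the arrival point and arrival time, as functions of the departure point and departure time, are close to those for $F$ in the Lipschitz norm. For small $\kappa_0$, every leg is thus followed with error $\kappa$, and the deviation from Eq. (11) has Lipschitz constant at most $\kappa$.

*Step 2: the members of a family have almost equal scales.* Start at time zero with the family that has $E=\Lambda S_0$ and $A=S_0$, with $u$ running across the first box. Let $j$ be half the smallest value of $|J|$.

We claim that, at each switch of pair 1, the differences in coordinates and switching time between any two remaining members satisfy

$$
|\Delta E|\le j|\Delta u|,\qquad|\Delta A|\le j|\Delta u|,\qquad|\Delta t|\le\Lambda|\Delta u|.\tag{14}
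$$

This holds initially. If it holds at one switch, Eq. (11) gives

$$
j|\Delta u|\le|\Delta A'|=O(|\Delta u|),\qquad|\Delta E'|=O(|\Delta u|).
$$

Since $m$ is of order $\Lambda$, it follows that $|\Delta u'|\ge c\Lambda|\Delta u|$ for a constant $c>0$ of the game. Then also $|\Delta t'|=O(|\Delta u'|)$.

For large $\Lambda$, Eq. (14) therefore holds at the next switch with room to spare. The errors from Step 1 are $O(\kappa\Lambda|\Delta u|)$, and they are absorbed if $\kappa$ was chosen small enough.

Inside a box, $|\Delta u|=O(S_0)$. So Eq. (14) implies that the scales of all members agree up to a factor $1+O(1/\Lambda)$.

*Step 3: steering.* At the last switch of each cycle, choose the sign $\omega$ of the next cycle as follows. Take the growing sign if some member has $S\le S_0$, and the shrinking sign otherwise.

Each flight changes the scale by a factor $1+O(1/\Lambda)$. By Step 2 and Eq. (13), there is a constant $C$ such that any member with $|S/S_0-1|>C/\Lambda$ at the start of a cycle moves toward $S_0$ during that cycle. Inductively, $S=S_0(1+O(1/\Lambda))$ at all switches, so Step 1 always applies.

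Lemma 3 now yields, for every binary sequence, a trajectory with these parities that stays in $\mathcal K$. Its flights last at most some fixed time $t_0$.

*Step 4: entropy.* By regularity and compactness, there is a $\varrho>0$ such that, on all these trajectories, at most one logit lies in $[-\varrho,\varrho]$ at any time. That logit passes through the interval monotonically.

Two such trajectories that stay within $\varrho/2$ of each other therefore make the same sequence of switches, except possibly for the last one. Thus the $2^n$ parity words of length $n$ give trajectories that are pairwise $\varrho/2$-separated within time $(n+1)t_0$. On the set of points whose forward orbits stay in $\mathcal K$, the entropy is at least $(\log2)/t_0$ per unit time. This proves (iii).

For (ii), it remains to treat the case in which exactly one of the two couplings vanishes. After relabeling the states, $\epsilon_{12}=0\ne\epsilon_{21}$. Then $H_1$ is conserved by Eq. (7), and $H_1-E$ is bounded. The scale stays close to $S_0$ without steering, so Lemma 3 and Step 4 apply directly. ∎

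### E. The advantage of control

We say that the controller *beats the value* along a trajectory if

$$
\liminf_{t\to\infty}\frac1t\int_0^t(V_s-V_s^*)\,dt'>0\qquad\text{for }s=1,2.\tag{15}
$$

For the map, the time average is taken over the iterates.

**Theorem 2.** *Consider a cyclic single-controller zero-sum game as in Sec. II, with $\epsilon_{12}\epsilon_{21}\ne0$. Take the AC flow, or the AC map with any $h>0$. For every binary sequence there is a fully mixed initial profile such that $(m_n\bmod2)$ is that sequence, $|\zeta|$ grows linearly in time, and the controller beats the value.*

*Proof.* By Lemma 2(a), all legs are followed with error $\kappa$ at all sufficiently large scales. Start at such a scale and always choose the growing sign. Lemma 3 provides a trajectory with the prescribed parities, and by Eq. (13) its scale grows geometrically from cycle to cycle.

The duration of a cycle is at most a constant times its scale. The elapsed time is therefore at most a constant times the current scale.

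On the limit segments, $\theta_1$ and $\theta_2$ never vanish together. By compactness, $|\theta_1|+|\theta_2|$ is eventually at least a constant times the current scale. Hence $\ell_1+\ell_2\ge ct$ for large $t$, with $c>0$.

Nonzero couplings imply that states 1 and 2 are reachable from each other. So $G_{ss'}>0$ for $s,s'\in\{1,2\}$, and Eq. (8) proves Eq. (15) for the flow.

For the map, $\ell_s''=x_s(1-x_s)\le e^{-|\theta_s|}$ gives

$$
h\,\xi_sF_{\theta_s}=\ell_s(\theta_s+hF_{\theta_s})-\ell_s(\theta_s)+O_h(e^{-|\theta_s|}).
$$

By Lemma 2(a), the fraction of time that $\theta_s$ spends in any bounded interval tends to zero. The remainders therefore average to zero, and summing Eq. (5) proves Eq. (15). ∎

In particular, under mutual coupling the AC flow has no conserved quantity with compact level sets in logit space.

## IV. APPLICATION TO EXAMPLE ENVIRONMENTS

### A. Two-state Matching Pennies

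In the game of Refs. [8,9], one action of agent 1 leaves the current state and the other stays. Let $x_s$ be the probability of leaving. After relabeling actions and subtracting the constant $1/2$, the reward in both states is

$$
r_s=2(x_s-x^*)(y_s-y^*),\tag{16}
$$

with $x^*=y^*=1/2$. We also consider other values of $x^*$ and $y^*$. They form an equilibrium, with $V^*=0$ and

$$
\epsilon_{12}=\epsilon_{21}=-\epsilon_{11}=-\epsilon_{22}=\frac{\gamma}{1-\gamma+2\gamma x^*}.
$$

For $x^*=y^*=1/2$, Eq. (6) gives

$$
\det\mathcal M\cdot F_{\theta_1}=2\,[(1+\gamma\xi_2)\eta_1+\gamma\xi_2\eta_2],
$$

and symmetrically for state 2. Since $1+\gamma\xi_2>\gamma|\xi_2|$, the game is cyclic. This proves the following.

**Corollary.** *For every $\gamma\in(0,1)$, Theorems 1(iii) and 2 apply to two-state Matching Pennies.*

### B. Biased two-state Matching Pennies

The trajectories of Theorem 2 may be exceptional. We now show that an arbitrarily small bias in Eq. (16) gives the controller an advantage on an open set.

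**Theorem 3.** *Fix $\gamma\in(0,1)$. In the game (16), let $x^*<1/2$ be sufficiently close to $1/2$, and then let $y^*<1/2$ be sufficiently close to $1/2$. Take the AC flow, or the AC map with any $h>0$.*

*There is a nonempty open set of initial profiles from which $|\zeta|$ grows linearly in time and the controller beats the value. The same holds for all sufficiently close single-controller zero-sum games.*

*Proof.* The game is cyclic by continuity. We rescale time so that $c_s=1$ in Eq. (9), and abbreviate

$$
\mu=1-y^*,\quad\nu=y^*,\quad\rho=\frac{x^*}{1-x^*},\quad k=\frac{\gamma x^*}{1-\gamma+\gamma x^*}\in(0,1),
$$

$$
M_1=\mu+k\nu,\qquad M_2=\nu+k\mu .
$$

*The half-return map.* In the limit flow, while $\theta_2\le0$, the quantity $\psi_1-k\psi_2$ is a positive multiple of $\theta_1$. The same holds with the states exchanged.

Start on the section $\theta_1=0$, $\phi_1>0$, $\theta_2<0$, $\phi_2<0$, with the positive linear coordinates

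$$
z_1=\phi_1/x^*,\qquad z_2=-\phi_2/x^*,\qquad z_3=-(1-k^2)\psi_2/M_2 .
$$

Then $\phi_1$ switches at time $\rho z_1$, and $\phi_2$ at time $z_2$. Suppose that $\theta_1$ next returns to zero, at time $d$, and that $\theta_2$ reaches zero at time $d+d'$.

On $[0,d]$, Eq. (9) changes $\psi_1$ by $\rho z_1-\nu d$ and $\psi_2$ by $\mu d-z_2$. We have $\psi_1=k\psi_2$ at both ends. Afterwards $\psi_1$ falls at rate $\nu$ and $\psi_2$ rises at rate $\mu$, until $\psi_2=k\psi_1$. Therefore

$$
d=\frac{\rho z_1+kz_2}{M_2},\qquad d'=\frac{M_2z_3+(1-k^2)(z_2-\mu d)}{M_1}.
$$

Exchanging the two states returns the orbit to the section, at the point

$$
Lz=\big(d+d'-z_2,\ \ d/\rho-z_1-d',\ \ d'\big).\tag{17}
$$

The assumed order of events is correct whenever $z$ and $Lz$ are positive and $d>z_2$. Indeed, each $\theta_s$ is monotone between the switches of $\phi_s$. The inequality $d'>0$ says that $\theta_2$ is still negative at time $d$. The inequality $(Lz)_2>0$ says that $\phi_1$ is negative on $[d,d+d']$.

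*Its eigenvalues.* Subtract the third row of $L$ from the first and add it to the second. The result is block triangular, and $M_1+M_2=1+k$ gives $\det L=1$. The same row operations turn $L-I$ into

$$
\begin{pmatrix}
\rho/M_2-1&k/M_2-1&1\\
1/M_2-1&k/(\rho M_2)-1&-1\\
-\mu\rho f&\nu f&M_2/M_1-1
\end{pmatrix},\qquad f=\frac{1-k^2}{M_1M_2}.
$$

Expanding the determinant gives

$$
\det(L-I)=\frac{k(1-k)(1-\rho^2)(\mu-\nu)}{\rho M_1M_2}.\tag{18}
$$

First take $\mu=\nu$. The vector $(1,\rho,1-\rho)$ is fixed by $L$. It has $d=2\rho$, so it satisfies the order conditions strictly. The trace of $L$ shows that the other two eigenvalues have sum

$$
-2+\frac{2k(1+\rho)^2}{\rho(1+k)} .
$$

As $x^*\to1/2$, we have $\rho\to1$ and $k\to\gamma/(2-\gamma)$, so this sum tends to $-2+4\gamma\in(-2,2)$. Since their product is one, these two eigenvalues are not real for $x^*$ close to $1/2$.

Now make $\mu-\nu$ slightly positive. There is still a nonreal pair $\chi,\bar\chi$, and a real eigenvalue $\lambda$ whose eigenvector satisfies the order conditions. By Eq. (18), $(\lambda-1)|\chi-1|^2>0$. Hence

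$$
\lambda>1,\qquad|\chi|=\lambda^{-1/2}<1 .
$$

*Persistence.* Choose linear coordinates $(z_\parallel,z_\perp)$ in which $L$ multiplies $z_\parallel$ by $\lambda$ and $|z_\perp|$ by $\lambda^{-1/2}$. For small $\varrho>0$, Eq. (17) holds on the cone $|z_\perp|\le\varrho z_\parallel$.

By Lemma 2(a), true trajectories at large scales return within $\kappa z_\parallel$ of $Lz$, up to the exchange of states. Here $\kappa$ can be made as small as we like, also for all sufficiently close games.

For small $\kappa$, successive returns stay in the cone, and $z_\parallel$ grows each time by a factor of at least $\lambda-\kappa>1$. An open set of initial profiles just before the section enters the cone at a large scale.

Along the limit segments, $\theta_1$ and $\theta_2$ never vanish together. The argument in the proof of Theorem 2 now gives linear growth and Eq. (15). ∎

No point of this open set is recurrent. Poincaré recurrence therefore fails in these games, although they are zero-sum, have a fully mixed equilibrium, and their flow preserves the volume of Ref. [10].

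## V. DISCUSSION

In the class studied here, an environment that responds to the controller's actions makes the AC flow chaotic as soon as it couples the two states. This needs neither many actions nor large learning rates, and the coupling may be arbitrarily weak. For small steps, this confirms the chaos reported in Ref. [8] at every discount factor in $(0,1)$. The SARSA learners of Ref. [8] converged at $\beta=5$ and small $\alpha$. Theorem 1 shows that they too have chaotic trajectories once $\beta$ is large and $\alpha\beta$ is small.

The advantage of control is compatible with no-regret learning. Under the flow, agent 2 has no regret in each state separately, but this guarantee weights all learning times equally. The value weights each state by how often it is currently visited, and the controller determines those weights. Theorems 2 and 3 show that ordinary AC learning can exploit this difference.

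The results have limits. We have not shown that the chaotic sets attract trajectories or have positive volume. For large steps we obtain arbitrary symbol sequences, but on trajectories whose switches slow down, so positive entropy remains open in that regime. The open set of Theorem 3 requires a small bias, and we do not know whether one exists in the unbiased game. The Q learning equations of Ref. [8] and games far from the single-controller class are not covered.

## APPENDIX: PROOF OF LEMMA 2

(a) The rescaled trajectories are uniformly Lipschitz. Their velocity is $F(S\zeta)$, evaluated in the case of the map at a point within $O(1/S)$ of the current one. Take any sequence with $S\to\infty$, convergent initial points and convergent games. By the Arzelà–Ascoli theorem, a subsequence converges uniformly.

Where the limit has $\phi_s\neq0$, Eq. (3) and compactness show that $\theta_s$ moves in the direction of the sign of $\phi_s$, with speed bounded away from zero. This holds for the approximating trajectories and for their limit. The corresponding statement holds for $\phi_s$ where $\theta_s\ne0$.

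As long as both pairs avoid their origins, the switches of the limit are therefore isolated, and the orthant entered at each switch is determined. Between switches, the velocity is that of the limit flow. The limit is thus the unique limit orbit. Since the sequence was arbitrary, the convergence is uniform over the family.

(b) By compactness it suffices to work near one regular segment. Cut it with transversal sections into pieces of two kinds.

On a piece inside an orthant, $F(S\zeta)$ converges in $C^1$ to a constant field. The transition map and time then converge in $C^1$.

On a piece that contains, starts at or ends at a switch of $\zeta_i$, the other three coordinates stay away from zero. By Eq. (3), so does $F_i$. Use sections on which $\zeta_i$ is constant, and take $\zeta_i$ as the independent variable:

$$
\frac{d\zeta_l}{d\zeta_i}=\frac{F_l(S\zeta)}{F_i(S\zeta)}\quad(l\ne i),\qquad\frac{dt}{d\zeta_i}=\frac1{F_i(S\zeta)} .
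$$

The right-hand sides are bounded and converge for $\zeta_i\ne0$ to those of the limit flow. Their derivatives with respect to the other three coordinates are $O(Se^{-cS})$ for some $c>0$. Dominated convergence and the variational equation give $C^1$ convergence on this piece. Composing the finitely many pieces completes the proof. ∎
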